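# Spurious splits in causal forests: how overlap sets the convergence exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local centering is meant to let a causal forest ignore the variables that only drive treatment assignment. Bénard and Josse showed that centering leaves a covariance term behind when a variable is dropped. The same term enters the splitting criterion at every node, and we determine what it costs. We consider additive monotone effects of $s$ variables, propensity scores in $[\eta,1-\eta]$, and greedy honest forests that search all variables and have leaves of at least polylogarithmic size. For $s\ge2$ and small $\eta$, the worst-case mean squared error decays polynomially, with an exponent of exact order $\eta^{2/3}$. Overlap therefore changes the exponent of the forest, and not only its constants. The lower bound holds with independent uniform inputs, a linear effect, exact centering, and a single instrument. At a typical query point, however, each tree wastes a bounded number of splits and attains the rate $n^{-1/(s+2)}$ up to logarithms, even with dependent inputs and a nonsmooth propensity score. Reweighting the splitting criterion removes overlap from the exponent.

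## 1 Introduction

### 1.1 Context and Objectives

Causal forests (Wager and Athey, 2018; Athey et al., 2019) center the outcome and the treatment before growing trees, so that the splits can be spent on treatment effect modifiers. Bénard and Josse (2023) found a limit to this principle while designing a variable importance measure. When a modifier is dropped, the centered forest is biased by a conditional covariance between the treatment effect and the variance of the treatment. They remove this term from the output of the retrained forest.

A greedy tree also drops variables, since each candidate split looks at one input and averages over the others. The covariance term is thus present in every node of the *initial* forest. We ask how far it can lead the splits astray, and whether the damage survives in large samples.

Existing theory leaves this question open. The analyses cited above force every variable to be split with positive probability, and make no use of the splitting criterion. For regression trees, correlated inputs are known to attract splits (Strobl et al., 2008). Polynomial rates hold under sufficient impurity decrease (Chi et al., 2022; Mazumder and Wang, 2023). For additive models, the exponent of Mazumder and Wang shrinks linearly with the ratio of the density bounds, which would suggest an order $\eta$ here. They do not show that such a dependence is necessary. Xu et al. (2026) obtain near-optimal pointwise rates in sparse models, under a separation condition that rules out splits on irrelevant variables. Known failures of causal trees come from other sources: unbalanced splits (Cattaneo et al., 2025), the absence of centering (Ihlo and Behr, 2026), or the subsampling of redundant variables (Niu, 2026).

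**Contributions.** We analyze the gradient criterion of Athey et al. (2019) without forcing or excluding any variable. Our main result is a pair of matching bounds, which show that the worst-case exponent is of order $\eta^{2/3}$. The upper bound follows from a tail inequality for the error of a tree. This inequality also gives the sparse rate in probability, with no separation condition. The lower bound yields a model with independent inputs in which the importance measure of the `grf` package is exactly zero for every modifier.

Section 2 describes the mechanism, Section 3 states the theorems, and Section 4 gives the examples. All proofs are in Appendix A.

### 1.2 Definitions

We observe $n$ independent copies of $(\mathbf X,Y,W)$, with $\mathbf X\in\mathbb R^p$, $W\in\{0,1\}$ and $Y=Y(W)$. The conditional average treatment effect depends only on the variables in an unknown set $\mathcal H$, which we label $\{1,\dots,s\}$. We write $\mathbf X=(\mathbf U,\mathbf Z)$ with $\mathbf U=\mathbf X^{(\mathcal H)}$, and
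$$\tau(\mathbf U)=\mathbb E[Y(1)-Y(0)\mid\mathbf X],\qquad \pi(\mathbf X)=\mathbb E[W\mid \mathbf X],\qquad m(\mathbf X)=\mathbb E[Y\mid\mathbf X].$$
The function $w=\pi(1-\pi)$ is the overlap weight (Li et al., 2018). We call an input an *instrument* if it affects the treatment assignment only. Fix $b\ge1$ and $\eta\in(0,1/2]$.

**Assumption 1.** The pair $(Y(0),Y(1))$ is independent of $W$ given $\mathbf X$, and takes values in $[-b,b]^2$. Moreover, $\eta\le\pi\le1-\eta$.

**Assumption 2.** For some probability measure $\nu$ on $\mathbb R^{p-s}$, the input $\mathbf X$ has a density $f$ with respect to $\Lambda=\mathrm{Leb}_{[0,1]^s}\otimes\nu$, and $1/b\le f\le b$.

**Assumption 3.** We have $\tau(\mathbf u)=\sum_{j=1}^s\tau_j(u_j)$, where $|t-t'|/b\le|\tau_j(t)-\tau_j(t')|\le b|t-t'|$ for all $t,t'\in[0,1]$.

No smoothness is required of $\pi$, $m$ or $f$. The components of $\mathbf Z$ may be discrete, and may depend on each other arbitrarily. Assumption 3 describes a favorable case for greedy trees, since every modifier has a marginal trend at every scale.

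## 2 Spurious Splits in Causal Forests

### 2.1 Causal Random Forests

As in the theoretical analysis of Bénard and Josse (2023), the forest receives the exactly centered variables $W_i^\star=W_i-\pi(\mathbf X_i)$ and $Y_i^\star=Y_i-m(\mathbf X_i)$.

Consider a node $A$ with $N(A)$ observations. Let $\overline W_A$ and $\overline Y_A$ be the node means of the centered variables, and $\hat\tau_A$ the least squares slope of $Y^\star$ on $W^\star$ in $A$. The pseudo-outcomes are
$$\rho_i=(W_i^\star-\overline W_A)\big(Y_i^\star-\overline Y_A-(W_i^\star-\overline W_A)\hat\tau_A\big).$$
The rule of Athey et al. (2019) applies a CART split to the $\rho_i$. Since they sum to zero, it selects the axis-parallel split $A=L\cup R$ that maximizes
$$\hat\Gamma(A,L)=\frac{\big|\sum_{\mathbf X_i\in L}\rho_i\big|}{\sqrt{N(L)N(R)}}.\tag{1}$$

Set $\lambda_n=\log(n)\log(np)$ and fix $\gamma\in(0,1/8]$. Throughout, $c$ and $C$ denote positive constants that depend only on $(s,b)$, while $K$ may also depend on $(\eta,\gamma)$. Their values may change between occurrences unless they are indexed.

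**Specification 1.** The forest has $M\le n$ trees. Each tree uses two disjoint subsamples of size $a_n\le n/2$, drawn independently of the data. On the first subsample, every node with more than $k_n$ observations is split by maximizing (1) over all variables and all *admissible* thresholds, namely those that leave at least a fraction $\gamma$ of the observations in each child. The second subsample is used for estimation. We require $K_0\lambda_n\le k_n<a_n$, for a large enough constant $K_0$.

Let $A_\ell(\mathbf x)$ be the leaf of tree $\ell$ that contains $\mathbf x$. Each tree spreads a weight $1/M$ evenly over its estimation observations in this leaf. The forest estimate $\tau_{M,n}(\mathbf x)$ is the resulting weighted least squares slope of $Y^\star$ on $W^\star$, truncated to $[-2b,2b]$. Undefined slopes are set to zero. We write $\tau_n^{(\ell)}$ for the estimate of tree $\ell$ alone.

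### 2.2 Theoretical Splitting Criterion

The population versions of $\hat\tau_A$ and (1) are
$$\tau_A=\frac{\mathbb E[w\tau\mid A]}{\mathbb E[w\mid A]},\qquad \Gamma(A,L)=\frac{\big|\mathbb E[w(\tau-\tau_A)\mathbf 1_L\mid A]\big|}{\sqrt{\mathbb P(L\mid A)\,\mathbb P(R\mid A)}}.$$

**Proposition 1.** *If $\mathbf U$ and $\mathbf Z$ are independent, every split on a component of $\mathbf Z$ satisfies*
$$\Gamma(A,L)=\sqrt{\frac{\mathbb P(L\mid A)}{\mathbb P(R\mid A)}}\;\mathbb E[w\mid L]\;\left|\frac{\mathrm{Cov}[\tau,w\mid L]}{\mathbb E[w\mid L]}-\frac{\mathrm{Cov}[\tau,w\mid A]}{\mathbb E[w\mid A]}\right|.$$

In a regression tree, such a split would have a null theoretical score. In a causal tree, its score comes entirely from the covariance term of Bénard and Josse (2023, Proposition 5), computed on cells.

**Corrected criterion.** This term disappears if we compute $\overline W_A$, $\overline Y_A$ and $\hat\tau_A$ with weights $1/w(\mathbf X_i)$, and divide $\rho_i$ by $w(\mathbf X_i)$. The counts and the estimation step are left unchanged. The population criterion is then $\Gamma$ with $w$ replaced by $1$. This reweighting is not new. It is close to splitting on a transformed outcome (Athey and Imbens, 2016), and it undoes the inverse-variance weights implicit in the R-learner (Fisher, 2024).

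## 3 Theoretical Properties

A tree that splits evenly on $\mathcal H$, and nowhere else, has an error bounded by a multiple of
$$r_n=\delta_n+(k_n/a_n)^{1/s},\qquad\text{where }\delta_n=\sqrt{\lambda_n/k_n}.$$
The node size $k_n^\star=\lambda_n^{s/(s+2)}a_n^{2/(s+2)}$ gives $r_n=2(\lambda_n/a_n)^{1/(s+2)}$. For $a_n$ of order $n$, this is the usual rate for a Lipschitz function of $s$ variables, up to logarithms.

Our first result shows that greedy causal trees reach $r_n$ at most query points. Below, $\mathbb P_{\mathbf X}$ refers to a new query point, with the forest held fixed.

**Theorem 1.** *Let Assumptions 1–3 and Specification 1 hold, with $\gamma\le\sqrt\eta/(16sb^5)$. With probability at least $1-1/n$, every tree has the following properties.*

*(i) For all $t>0$,*
$$\mathbb P_{\mathbf X}\big(|\tau_n^{(\ell)}(\mathbf X)-\tau(\mathbf U)|>t\,r_n\big)\le K\,t^{-c\eta^{2/3}}.$$

*(ii) If $k_n\ge k_n^\star$, the number of splits outside $\mathcal H$ on the path of $\mathbf X$ has mean at most $K$ under $\mathbb P_{\mathbf X}$.*

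The constants do not depend on $n$ or $p$. By Markov's inequality, (i) also holds for the median of the tree predictions.

The idea of the proof is that a split on $\mathbf Z$ can only win if it reveals information about $\mathbf U$ under the overlap-weighted distribution, and the total amount of such information is finite. We track it with a Hellinger-type potential, in the spirit of information arguments for communication protocols (Bar-Yossef et al., 2004).

The tail in (i) is heavy, and integrating it gives a much slower rate.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\mathbb E\big[(\tau_{M,n}(\mathbf X)-\tau(\mathbf U))^2\big]\le K\,r_n^{\,c\eta^{2/3}}.$$

This loss does occur, and averaging trees does not repair it.

**Theorem 3.** *Let $2\le s\le b$ and $\eta\le\eta_0$, where $\eta_0>0$ depends only on $s$. Let $\mathbf U$ be uniform on $[0,1]^s$ and independent of $\mathbf Z$, and let $\tau(\mathbf u)=u_1+\dots+u_s$. Consider two designs:*

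*(a) $\mathbf Z$ is a single uniform variable on $[0,1]$;*

*(b) $\mathbf Z$ consists of $d=\lceil\log_2n\rceil$ independent random signs.*

*In each design, there is a model satisfying Assumptions 1–3, in which $\mathbf Z$ only affects the treatment assignment, and a set $E_n$ with $\mathbb P(\mathbf Z\in E_n)\ge n^{-C\eta^{2/3}}$, such that the following holds for every forest satisfying Specification 1. With probability at least $1-1/n$, no tree splits on $\mathcal H$ along the path of any point of $[0,1]^s\times E_n$. Consequently,*
$$\mathbb E\big[(\tau_{M,n}(\mathbf X)-\tau(\mathbf U))^2\big]\ge\tfrac1{12}\,n^{-C\eta^{2/3}}.$$
*In design (a), the model does not depend on $n$. In design (b), $\pi$ is Lipschitz with a constant that does not depend on $n$, and, on the same event, all splits in the first $32$ levels of every tree are on instruments.*

By default, the `grf` importance counts the splits in the first four levels. In design (b), it is therefore zero for every modifier. The theoretical importance $\mathrm I^{(j)}$ targeted by Bénard and Josse equals $1/s$ for each modifier, and zero for each instrument.

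Theorems 2 and 3 together identify the order of the exponent.

**Corollary 1.** *Fix $2\le s\le b$, $p>s$, $\eta\le\eta_0$ and $\gamma\le\sqrt\eta/(16sb^5)$. Let $\mathcal R_n$ be the worst-case mean squared error under Assumptions 1–3, minimized over the choices of $(M,a_n,k_n)$ in Specification 1. For all large $n$,*
$$n^{-C\eta^{2/3}}\le\mathcal R_n\le n^{-c\eta^{2/3}}.$$

In particular, the order of the tail exponent in Theorem 1 cannot be improved. The last theorem gives conditions under which the loss disappears.

**Theorem 4.** *Let the assumptions of Theorem 1 hold. With the corrected criterion, Theorems 1 and 2 hold with $c$ in place of $c\eta^{2/3}$. Moreover, with probability at least $1-1/n$,*
$$\sup_{\mathbf x}|\tau_{M,n}(\mathbf x)-\tau(\mathbf u)|\le Kr_n$$
*in each of the following cases:*

*(i) $f\equiv1$ and the corrected criterion is used;*

*(ii) $f\equiv1$ and $\eta\ge1/2-c$;*

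*(iii) $\Lambda$ is the Lebesgue measure on $[0,1]^p$ and $wf$ is continuous on this cube. In this case, $K$ also depends on $p$ and on the modulus of continuity of $wf$.*

Case (i) covers both designs of Theorem 3. On the same data, correcting the criterion thus raises the exponent of the mean squared error from at most $C\eta^{2/3}$ to at least $2/(s+2)$. Case (iii) explains the form of the two designs: a lasting loss is impossible in a fixed smooth model with continuous inputs.

## 4 Examples

Both examples are analytic, and we report no simulations. In each, $\mathbf U$ is uniform and independent of $\mathbf Z$, $Y(0)=0$, and $Y(1)=U_1+\dots+U_s$. Adding a bounded baseline or bounded centered noise would not change $\Gamma$.

**Example 1.** Spurious splits do not require extreme propensity scores. Take $s=2$ and $Z$ uniform on $[0,1]$. Set $\pi=0.5$ if $(u_1+u_2-1)(z-1/2)>0$, and $\pi=0.03$ otherwise. Then $w=w_0\pm w_1$, with $w_0=0.13955$ and $w_1=0.11045$.

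At the root, splitting a modifier at $t$ gives $\Gamma=w_0\sqrt{t(1-t)}/2<0.035$. Splitting the instrument at $1/2$ gives $\Gamma=w_1\mathbb E|U_1+U_2-1|=w_1/3>0.036$. The instrument wins.

**Example 2.** This is the model of Theorem 3. Let $\sigma=\eta^{1/3}$ with $\eta\le1/16$, and define
$$V=\sum_{j=1}^su_j-\frac s2,\qquad \psi(\mathbf u)=\Big(1-2\max_j|u_j-\tfrac12|\Big)_+,\qquad\chi(y)=(1-|y|)_+.$$
For a function $H$ with values in $[-1,1]$, set
$$w(\mathbf u,\mathbf z)=\eta+\tfrac18\,\psi(\mathbf u)\,\chi(V/\sigma)\,\big(1+H(\mathbf z)V/\sigma\big),\qquad\pi=\frac{1-\sqrt{1-4w}}2.\tag{2}$$
Then $\eta\le w\le3/16$ and $\eta\le\pi\le1/4$. The treatment is rare except in a strip around a level set of $\tau$, and $H$ tilts the assignment across this strip.

Let $\xi_1,\xi_2,\dots\in\{-1,1\}$ be the binary digits of $Z$ in design (a), and the components of $\mathbf Z$ in design (b). With $\xi_0=1$, the sums
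$$\Sigma_i=\sum_{r=1}^i\xi_{r-1}\xi_r$$
form a simple random walk, whose steps are the Gray code of the digits. Let $B$ be an even integer of order $1/\sigma$, fixed in the proof, and let $t_B$ be the first time at which $|\Sigma_i|=B$. We take $H=\Sigma_{t_B}/B$ in design (a), and $H=\Sigma_{\min(t_B,d)}/B$ in design (b). Finally,
$$E_n=\Big\{\max_{i\le d}|\Sigma_i|<B/2\Big\},\qquad d=\lceil\log_2n\rceil.$$

This construction shows where the exponent comes from. A split on a modifier has a score of order at most $\eta+\sigma^3$, because $\tau$ is almost constant in the strip. Revealing one step of the walk has a score of order $\sigma^2/B$. The width $\sigma=\eta^{1/3}$ allows the largest $B$ for which the instrument wins, namely $B$ of order $\eta^{-1/3}$. A walk stays between barriers at distance $B$ for $\log_2n$ steps with probability about $n^{-C/B^2}$.

## 5 Conclusion

Exact local centering does not make a causal forest indifferent to the treatment assignment. Instruments take a bounded number of splits on a typical path. They can also take every split on a set of paths large enough to reduce the convergence exponent to order $\eta^{2/3}$.

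This suggests some guidelines. Split frequencies should not be read as evidence of effect modification in observational data, even when the inputs are independent. When overlap is weak, it is worth comparing the splits with those of the corrected criterion. The correction can inflate the noise, and our constants are not optimized, so we do not claim that it helps at every sample size.

Two questions are left open. First, our forests search all variables and stop at leaves of at least polylogarithmic size, whereas the `grf` defaults subsample variables and use very small leaves. Second, our upper bounds assume exact centering and a balance parameter of order at most $\sqrt\eta$. It remains to determine the exponent with estimated centering and stronger balance constraints.

## A Proofs of Proposition 1, Theorems 1–4 and Corollary 1

**Proof of Proposition 1.** The numerator of $\Gamma$ equals $\mathbb P(L\mid A)\,\mathbb E[w\mid L]\,|\tau_L-\tau_A|$. We have $\tau_L=\mathbb E[\tau\mid L]+\mathrm{Cov}[\tau,w\mid L]/\mathbb E[w\mid L]$, and likewise for $A$. Independence gives $\mathbb E[\tau\mid L]=\mathbb E[\tau\mid A]$. ∎

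In the remaining proofs, we group the inputs into blocks. Block $0$ is $\mathbf Z$, and block $j\ge1$ is $U_j$. A cell is a product of sets $A_0,A_1,\dots,A_s$, one for each block. We write $|A_0|=\nu(A_0)$, and $|A_j|$ for the length of $A_j$ when $j\ge1$. Thus $\Lambda(A)=\prod_{j=0}^s|A_j|$. Let $h(A)=\max_{j\ge1}|A_j|$.

### A.1 Concentration

**Lemma 1.** *Under Assumptions 1–3 and Specification 1, there is an event $\Omega_n$ of probability at least $1-1/n$ on which the following holds in all trees, for either criterion.*

*(a) Every node satisfies $N(A)/(2a_n)\le\mathbb P(A)\le2N(A)/a_n$. Every candidate split satisfies $|N(L)/N(A)-\mathbb P(L\mid A)|\le\gamma/2$.*

*(b) Every admissible split satisfies $|\hat\Gamma-\Gamma|\le K\delta_n$.*

*(c) For all $\mathbf x$, $|\tau_{M,n}(\mathbf x)-\tau(\mathbf u)|\le K\delta_n+\frac KM\sum_{\ell}h(A_\ell(\mathbf x))$. The same bound holds for each tree alone.*

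**Proof.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Let $P_a$ be the empirical measure of $a$ independent draws from $P$, and consider a class of sets with at most $\mathbb S$ traces on any $2a$ points. With probability at least $1-2\zeta$, every set in the class satisfies
$$P-P_a\le\beta\sqrt P\quad\text{and}\quad P_a-P\le\beta\sqrt{P_a},\qquad\text{where }\beta^2=4\log(4\mathbb S/\zeta)/a.$$
These imply $|P_a-P|\le\beta\sqrt P+\beta^2$.

Each split multiplies the node count by at most $1-\gamma$. Hence all nodes and candidate children belong to the class $\mathcal A$ of intersections of at most $d_0=\lceil\log(n)/\gamma\rceil+1$ axis-parallel half-spaces.

Let $g$ be one of $1,W^\star,Y^\star,W^{\star2},W^\star Y^\star$, possibly divided by $w$. These ten functions are bounded by $K$. The sets $\{\mathbf X\in A',\,g>t\}$, with $A'\in\mathcal A$ and $t\in\mathbb R$, have at most $(n+1)(2p(n+1))^{d_0}$ traces on $2a_n\le n$ points. Take $\zeta=1/(40n^2)$, and a union bound over the functions and the $2M$ subsamples. Integrating over $t$, we get with probability at least $1-1/n$
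$$|(P_{a_n}-P)(g\mathbf 1_{A'})|\le K\big(\beta\sqrt{\mathbb P(A')}+\beta^2\big),\qquad\beta^2\le K\lambda_n/a_n,$$
for all $A'\in\mathcal A$.

Every node has $N(A)\ge\gamma k_n$. For $K_0$ large, the case $g=1$ gives $\mathbb P(A)\ge\gamma k_n/(4a_n)$, so $\beta^2\le K\delta_n^2\,\mathbb P(A)$. Therefore, in both subsamples and for all $A'\in\mathcal A$ contained in $A$,
$$|(P_{a_n}-P)(g\mathbf 1_{A'})|\le K\delta_n\mathbb P(A).$$
Since $\delta_n\le K_0^{-1/2}$, this proves (a). It also shows that the average of $g\mathbf 1_{A'}$ over the observations in $A$ is within $K\delta_n$ of $\mathbb E[g\mathbf 1_{A'}\mid A]$.

By unconfoundedness, the conditional means of $W^\star,Y^\star,W^{\star2},W^\star Y^\star$ given $\mathbf X$ are $0,0,w,w\tau$. The criterion and the estimates are Lipschitz functions of the above averages, because their denominators are bounded below in terms of $\eta$ and $\gamma$. This proves (b). It also shows that, before truncation, $\tau_{M,n}(\mathbf x)$ is within $K\delta_n$ of
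$$\frac{\sum_\ell\mathbb E[w\tau\mid A_\ell(\mathbf x)]}{\sum_\ell\mathbb E[w\mid A_\ell(\mathbf x)]}.$$
Finally, $\eta/2\le w\le1/4$, the oscillation of $\tau$ on $A$ is at most $sb\,h(A)$, and truncation does not increase the error. This proves (c). ∎

### A.2 The Cost of a Spurious Split

In this subsection, we work on $\Omega_n$ under the assumptions of Theorem 1. Let $q=wf$, which takes values between $q_-=\eta/(2b)$ and $q_+=b/4$. Set $\kappa=q_+/q_-=b^2/(2\eta)$.

Fix a node $A$, write $h=h(A)$, and let $\langle\cdot\rangle$ denote the $\Lambda$-average over $A$. Define
$$T=\frac{\tau-\tau_A}{sbh},\qquad S=\langle qT^2\rangle.$$
Then $|T|\le1$ on $A$ and $\langle qT\rangle=0$. Integrating first along the longest side, Assumption 3 gives
$$\langle\mathbf 1_{|T|\le t}\rangle\le2sb^2t\quad\text{for all }t>0.\tag{3}$$
With $t=1/(4sb^2)$, we deduce
$$S\ge c_1q_-,\qquad c_1=1/(32s^2b^4).\tag{4}$$

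For a split of $A$, let $v=\Lambda(L)/\Lambda(A)$ and $G=\langle qT\mathbf 1_L\rangle$. The two children give the same $|G|$, so we label them such that $v\le1/2$. If $f_L$ and $f_R$ are the $\Lambda$-averages of $f$ over the children, then
$$\Gamma(A,L)=\frac{sbh\,|G|}{\sqrt{v(1-v)f_Lf_R}}.\tag{5}$$
Call an internal node *resolved* if $h(A)\ge K_1\delta_n$, where $K_1$ is a large enough constant.

**Lemma 2.** *The split selected at a resolved node satisfies $|G|\ge S\sqrt v/(3b^2)$.*

**Proof.** We write an additive function as a mixture of stumps, as in Klusowski and Tian (2024). Since $\langle qT\rangle=0$,
$$S=\sum_{j=1}^s\int_{A_j}\langle qT\mathbf 1_{u_j>t}\rangle\,\frac{\tau_j'(t)}{sbh}\,dt.$$
The mixing measure has total variation at most $1$.

Let $v_0=\sqrt{c_1/(4\kappa)}=\sqrt\eta/(8sb^3)$. The thresholds with $v<v_0$ carry variation at most $2v_0$, and they have $|G|\le q_+v_0$. By (4), they contribute at most $2q_+v_0^2\le S/2$. Hence some split has $v\ge v_0$ and $|G|\ge S/2$.

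Both children of this split have conditional probability at least $v_0/b^2\ge2\gamma$, so it is admissible by Lemma 1(a). By (5), it has $\Gamma\ge shS$. By Lemma 1(b) and (4), the selected split has $\Gamma\ge shS-2K\delta_n\ge shS/2$ when $K_1$ is large. Using (5) again gives $|G|\ge S\sqrt{v(1-v)}/(2b^2)$, and $1-v\ge1/2$. ∎

Let $\epsilon=c_1/(12b^2\kappa)$. Call the selected split of a resolved node *spurious* if it is on block $0$, or on a block $j\ge1$ with $|A_j|\le\epsilon h(A)$.

Fix a block $j$. Let $q_A$ be the $\Lambda$-average of $q$ over $A_j$, which is a function of the other blocks. Define
$$\phi_A=\sqrt{q_A},\qquad\Psi_j(A)=\langle\phi_A\rangle\in[\sqrt{q_-},\sqrt{q_+}].$$
For a split of $A$, let $\Delta=\Psi_j(A)-v\Psi_j(L)-(1-v)\Psi_j(R)$.

If the split is on another block, then $\phi_L$ and $\phi_R$ are restrictions of $\phi_A$, so $\Delta=0$. If it is on block $j$, then $\phi_A^2=v\phi_L^2+(1-v)\phi_R^2$, and therefore
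$$\Delta=\left\langle\frac{v(\phi_L-\phi_A)^2+(1-v)(\phi_R-\phi_A)^2}{2\phi_A}\right\rangle\ge0.\tag{6}$$
Thus no split increases $\Psi_j$ on average. The next lemma shows that a spurious split decreases it enough to pay for the mass that the split discards.

**Lemma 3.** *There is $\theta=c\kappa^{-2/3}\le1/4$ such that every spurious split on block $j$ satisfies*
$$v^{1-\theta}\Psi_j(L)+(1-v)^{1-\theta}\Psi_j(R)\le\Psi_j(A).$$

**Proof.** *Step 1: the split carries information.* If $j=0$, let $T'=T$. Otherwise, let $T'$ be $T$ with $u_j$ fixed at the midpoint of $A_j$. In both cases, $T'$ does not depend on block $j$, $|T'|\le1$, and $|T-T'|\le\epsilon$. It also satisfies (3), since block $j$ is not the longest side.

By (4), $q_+\epsilon\le S/(12b^2)$. Hence $\langle q_AT'^2\rangle=\langle qT'^2\rangle\le S+2q_+\epsilon\le2S$. Also, $G=\langle qT(\mathbf 1_L-v)\rangle$, and replacing $T$ by $T'$ changes this quantity by at most $2vq_+\epsilon\le S\sqrt v/(6b^2)$. Lemma 2 then gives
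$$v\,|\langle(q_L-q_A)T'\rangle|\ge\frac{S\sqrt v}{6b^2}.$$

Let $D=v\langle(\phi_L-\phi_A)^2\rangle$. We have $|q_L-q_A|\le2\phi_A|\phi_L-\phi_A|+(\phi_L-\phi_A)^2$. By the Cauchy–Schwarz inequality, the left-hand side above is at most $2\sqrt{2SvD}+D$. One of these two terms is at least $S\sqrt v/(12b^2)$. In either case,
$$D\ge cS\sqrt v.\tag{7}$$

*Step 2: the potential decreases.* Write $\Psi=\Psi_j(A)$. By (3),
$$\langle T'^{-2}\mathbf 1_{|T'|>t}\rangle\le\int_t^\infty2y^{-3}\cdot2sb^2y\,dy=\frac{4sb^2}t.$$
We separate the regions $|T'|\le t$ and $|T'|>t$, and use the Cauchy–Schwarz inequality on the second one. This gives
$$\Psi\le2sb^2t\sqrt{q_+}+\sqrt{2S}\,\sqrt{4sb^2/t}.$$
With $t=\kappa^{-1/3}$ and (4), we obtain $\Psi\le C\kappa^{1/6}\sqrt S$. By (6), $\Delta\ge D/(2\sqrt{q_+})$. Together with (7) and (4), this yields
$$\frac\Delta\Psi\ge c\sqrt v\,\kappa^{-1/6}\sqrt{S/q_+}\ge c_2\sqrt v\,\kappa^{-2/3}.\tag{8}$$

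*Step 3: the decrease pays for the split.* Let $0<\theta\le1/4$ and $y=v^{-\theta}-1$. Convexity in $\theta$ gives $y\le4\theta v^{-1/4}$ and $(1-v)^{-\theta}-1\le2\theta v$. By (6) and the Cauchy–Schwarz inequality,
$$v\Psi_j(L)\le v\Psi+v\langle|\phi_L-\phi_A|\rangle\le v\Psi+\sqrt{2v\Psi\Delta}.$$
It follows that
$$y\,v\Psi_j(L)\le yv\Psi+y^2v\Psi+\Delta/2\le8\theta\sqrt v\,\Psi+\Delta/2.$$
Since $(1-v)\Psi_j(R)\le\Psi$, we conclude that
$$v^{1-\theta}\Psi_j(L)+(1-v)^{1-\theta}\Psi_j(R)\le\Psi-\Delta/2+10\,\theta\sqrt v\,\Psi.$$
By (8), the choice $\theta=\min(1/4,c_2/20)\,\kappa^{-2/3}$ proves the lemma. ∎

### A.3 Upper Bounds

**Proof of Theorem 1.** Fix a tree on $\Omega_n$. For a node $A$, consider the spurious splits on block $j$ along the path to $A$. Let $\Pi_j(A)$ be the product of the ratios $\Lambda(\text{child})/\Lambda(\text{parent})$ over these splits, with the empty product equal to $1$.

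Grow the tree one split at a time, and consider the sum of $\Lambda(A)\Pi_j(A)^{-\theta}\Psi_j(A)$ over the current leaves. By Lemma 3, a spurious split on block $j$ does not increase this sum. Since $\Delta\ge0$, no other split increases it. The sum starts below $\sqrt{q_+}$, and $\Psi_j\ge\sqrt{q_-}$. Writing $\Pi_j(\mathbf x)$ for the value at the leaf of $\mathbf x$, we get
$$\int\Pi_j^{-\theta}\,d\Lambda\le\sqrt\kappa,\qquad j=0,\dots,s.\tag{9}$$

Next, we show that every leaf $A$ satisfies
$$h(A)\le Kr_n\prod_{j=0}^s\Pi_j(A)^{-1/s}.\tag{10}$$
This is clear if $h(A)<K_1\delta_n$. Otherwise, all ancestors of $A$ are resolved, so $|A_0|=\Pi_0(A)$. By Lemma 1(a), each child keeps at least a fraction $\gamma'=\gamma/(2b^2)$ of the $\Lambda$-mass of its parent.

For $j\ge1$, consider the last split on block $j$ along the path that is not spurious. It leaves a side of length at least $\gamma'\epsilon h(A)$, and all later splits on this block are spurious. Hence $|A_j|\ge\gamma'\epsilon h(A)\Pi_j(A)$. If there is no such split, then $|A_j|=\Pi_j(A)$ and the bound still holds. Therefore,
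$$\big(\gamma'\epsilon h(A)\big)^s\prod_{j=0}^s\Pi_j(A)\le\Lambda(A)\le\frac{2bk_n}{a_n},$$
which proves (10).

Let $y\ge1$. By (9) and Markov's inequality, all the $\Pi_j(\mathbf X)$ are at least $y^{-1/2}$, except with probability at most $(s+1)b\sqrt\kappa\,y^{-\theta/2}$. In that case, (10) gives $h\le Kyr_n$. Thus, for all $t>0$,
$$\mathbb P_{\mathbf X}\big(h(A_\ell(\mathbf X))>t\,r_n\big)\le Kt^{-\theta/2}.\tag{11}$$
Since $\theta/2=c\eta^{2/3}$, Lemma 1(c) gives (i).

For (ii), the condition $k_n\ge k_n^\star$ implies $r_n^s\le2^sk_n/a_n$. Every leaf has $\Lambda(A)\ge\gamma k_n/(2ba_n)$, so
$$|A_0|\ge\Lambda(A)/h(A)^s\ge K^{-1}\big(r_n/h(A)\big)^s.$$
Each split outside $\mathcal H$ multiplies $|A_0|$ by at most $1-\gamma'$. The number of such splits is therefore at most $K+K\max(0,\log(h(A)/r_n))$. By (11), its mean is at most $K$. ∎

**Proof of Theorem 2.** Since $h\le1$, inequality (11) gives, on $\Omega_n$,
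$$\mathbb E_{\mathbf X}\big[h(A_\ell(\mathbf X))^2\big]\le\int_0^12y\,K(r_n/y)^{\theta/2}\,dy\le Kr_n^{\theta/2}.$$
By Lemma 1(c) and Jensen's inequality, the event $\Omega_n$ contributes at most $K(\delta_n^2+r_n^{\theta/2})$ to the mean squared error. Its complement contributes at most $16b^2/n$. We conclude using $\delta_n\le r_n$ and $1/n\le r_n\le2$. ∎

### A.4 Lower Bound

**Proof of Theorem 3.** We use Example 2, which satisfies Assumptions 1–3 with $f\equiv1$. In design (b), $|H|\le1$ and distinct values of $\mathbf Z$ are at distance at least $2$. By (2), $\pi$ is then Lipschitz on the support of $\mathbf X$, with constant $C/\sigma$.

Below, constants in $O(\cdot)$ depend only on $s$. Consider a node $A=[0,1]^s\times A_0$, and let $\overline H=\mathbb E[H\mid A]$ and $\overline V=\tau_A-s/2$. The constant $\eta$ in (2) contributes nothing to $\mathbb E[wV\mid A]$. The other term is nonnegative and vanishes for $|V|>\sigma$. Hence $|\overline V|\le\sigma$.

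For $i\in\mathcal H$, fix $\mathbf u^{(-i)}$, and let $\psi_i(\mathbf u^{(-i)})$ be the value of $\psi$ when $u_i\in\mathbb R$ is chosen so that $V=0$. We have $0\le\psi_i\le1$, and $\mathbb E[\psi_i]$ is a positive constant depending only on $s$. The function $\psi$ is $2$-Lipschitz in $u_i$ and vanishes outside the cube. So, for bounded $g$ supported in $[-1,1]$,
$$\left|\int_0^1\psi(\mathbf u)\,g(V/\sigma)\,du_i-\sigma\psi_i\int g\right|\le4\sigma^2\|g\|_\infty.\tag{12}$$

*Step 1: splits on modifiers.* Apply (12) to $g(y)=\chi(y)(1+\overline Hy)(y-\overline V/\sigma)$, which satisfies $|g|\le2$. Since $\eta=\sigma^3$,
$$\mathbb E[w(\tau-\tau_A)\mid\mathbf U^{(-i)},A]=\frac{\sigma^2}8\,\psi_i\int g+O(\sigma^3).$$
The left-hand side has mean zero given $A$. Thus $\sigma^2\int g=O(\sigma^3)$, and the left-hand side is uniformly $O(\sigma^3)$. For a split on $U_j$, choose $i\ne j$, which is possible as $s\ge2$. The numerator of $\Gamma$ is the absolute covariance of this variable with $\mathbf 1_L$. By the Cauchy–Schwarz inequality,
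$$\Gamma(A,L)\le C_1\sigma^3\quad\text{for every split on }\mathcal H.\tag{13}$$

*Step 2: splits on instruments.* By (2), $\mathbb E[w(\tau-\tau_A)\mid\mathbf Z]$ is an affine function of $H(\mathbf Z)$. Its slope is $\omega=\frac\sigma8\mathbb E[\psi\,g(V/\sigma)]$, where now $g(y)=\chi(y)\,y\,(y-\overline V/\sigma)$. Since $\int g=1/6$, inequality (12) gives
$$\omega=\sigma^2\,\mathbb E[\psi_i]/48+O(\sigma^3)\ge c_3\sigma^2$$
for $\eta_0$ small enough. A split on $\mathbf Z$ has
$$\Gamma(A,L)=\frac{\omega\,|\mathrm{Cov}[H,\mathbf 1_L\mid A]|}{\sqrt{v(1-v)}}.\tag{14}$$

Set $B=2\lfloor c_3/(64C_1\sigma)\rfloor$. For $\eta_0$ small enough, $B\ge32$ and $B\ge c/\sigma$. By construction,
$$\frac{\omega}{16B}\ge2C_1\sigma^3.\tag{15}$$
We now work on $\Omega_n$, with $K_0$ so large that the error in Lemma 1(b) is less than $C_1\sigma^3/2$. Every internal node then has $\mathbb P(A)\ge k_n/(2a_n)\ge8/n$. Every split with $v\ge1/4$ is admissible, since $\gamma\le1/8$.

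*Step 3: design (a).* Suppose that $A$ is internal, and that the interval $A_0$ contains a point $z\in E_n$. Choose $i$ with $|A_0|/8<2^{-i}\le|A_0|/4$, so that $i<d$. The middle half of $A_0$ contains a dyadic interval $J$ of length $2^{-i}$.

Moving from a dyadic interval of level $i$ to an adjacent one flips the digits $\xi_r,\dots,\xi_i$ for some $r$. This changes exactly one of the first $i$ steps of the walk. The interval $J$ is at most $8$ such moves away from the one containing $z$. Thus, on $J$, we have $|\Sigma_r|<B/2+16\le B$ for all $r\le i$, and the walk has not stopped. By optional stopping, the means of $H$ on the two halves of $J$ are $(\Sigma_i\pm1)/B$.

Let $F(t)=\int_{\inf A_0}^t(H-\overline H)$. If $t_1<t_2<t_3$ are the endpoints and the midpoint of $J$, then
$$|F(t_1)-2F(t_2)+F(t_3)|=|J|/B.$$
One of these thresholds therefore has $|F|\ge|J|/(4B)\ge|A_0|/(32B)$. The corresponding split has $v\ge1/4$ and $|\mathrm{Cov}[H,\mathbf 1_L\mid A]|\ge1/(32B)$. By (14) and (15), its score is at least $2C_1\sigma^3$.

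By (13) and Lemma 1(b), the selected split is on $Z$. By induction from the root, this holds along the whole path of any point $(\mathbf u,z)$ with $z\in E_n$.

*Step 4: design (b).* Suppose that $A$ is internal, that it fixes exactly $\xi_1,\dots,\xi_i$, and that $t_B>i$ on $A$. Since $\mathbb P(A)\ge8/n$, we have $i<d$. Write
$$H=\frac1B\sum_{r=1}^d\mathbf 1_{t_B\ge r}\,\xi_{r-1}\xi_r,$$
where the event $\{t_B\ge r\}$ depends only on $\xi_1,\dots,\xi_{r-1}$. For $r>i$, only the $r$-th term is correlated with $\xi_r$. By (14), the split on $\xi_r$ has score
$$\omega\,\big|\mathbb E[H\xi_r\mid A]\big|=\frac\omega B\,\big|\mathbb E[\mathbf 1_{t_B\ge r}\,\xi_{r-1}\mid A]\big|.$$
This equals $\omega/B$ for $r=i+1$. For $r>i+1$, it is at most $\omega/(2B)$, because $\xi_{r-1}$ is a fair sign given $A$.

By (13), (15) and Lemma 1(b), the tree selects $\xi_{i+1}$. It thus reads the instruments in order as long as the walk has not stopped. This covers the paths of all points of $[0,1]^s\times E_n$, and all nodes of depth less than $B$.

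*Step 5: the size of $E_n$.* Let $\varphi\in(0,4/B)$ satisfy $\cos(\varphi B/2)=0$. The process $\cos(\varphi\Sigma_i)/(\cos\varphi)^i$ is a martingale. Stop it at time $d$, or earlier if $|\Sigma_i|$ reaches $B/2$. Its stopped value has mean $1$, vanishes outside $E_n$, and is at most $(\cos\varphi)^{-d}$. Since $\cos\varphi\ge e^{-\varphi^2}$ and $d\le3\log n$,
$$\mathbb P(\mathbf Z\in E_n)\ge(\cos\varphi)^d\ge n^{-48/B^2}\ge n^{-C\eta^{2/3}}.$$

On $\Omega_n$ and for $\mathbf z\in E_n$, no leaf $A_\ell(\mathbf u,\mathbf z)$ depends on $\mathbf u$, so neither does the forest estimate. Its squared error, averaged over $\mathbf u$, is at least $\mathbb V[\tau(\mathbf U)]=s/12\ge1/6$. Since $\mathbb P(\Omega_n)\ge1/2$, the result follows. ∎

### A.5 Consequences

**Proof of Corollary 1.** For the upper bound, apply Theorem 2 with $a_n=\lfloor n/2\rfloor$ and $k_n=\lceil k_n^\star\rceil$. For the lower bound, apply Theorem 3 in design (a), adding constant inputs if $p>s+1$. For large $n$, constant and logarithmic factors are absorbed by changing $c$ and $C$. ∎

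**Proof of Theorem 4.** Lemma 1 covers the corrected criterion. Sections A.2 and A.3 apply to it with $q=f$, $q_-=1/b$, $q_+=b$ and $\kappa=b^2$. The value of $v_0$ can only increase, so the condition on $\gamma$ still suffices. The exponent $\theta$ now depends only on $(s,b)$, which proves the first claim.

By (10) and Lemma 1(c), the uniform bound follows from a lower bound on the $\Pi_j$. By (4) and (7), every spurious split satisfies
$$\langle(\phi_L-\phi_A)^2\rangle\ge cq_-.\tag{16}$$

In case (i), $q$ is constant, so the left-hand side of (16) is zero. In case (ii), it is at most $\big(1/2-\sqrt{\eta(1-\eta)}\big)^2$, which is less than $cq_-$ for $\eta$ close enough to $1/2$. In both cases there is no spurious split, and all the $\Pi_j$ equal $1$.

In case (iii), $(\phi_L-\phi_A)^2\le|q_L-q_A|$, which is at most the modulus of continuity of $q$ at the length of the side being split. By (16), a spurious split can only cut a side longer than some fixed $l_0\in(0,1)$. Just after the last spurious split on a given variable, the corresponding side has length at least $\gamma'l_0$. The product of the mass ratios over the spurious splits on this variable is at least this length. Hence $\Pi_j\ge(\gamma'l_0)^p$ for every block $j$. ∎
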